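# A Short Proof of a Corrected Time Bound for Online Personalized Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the ColME algorithm of Asadi, Bellet, Maillard and Tommasi, in which an agent estimates its mean by pooling the averages of agents that appear to share it. We give a short, self-contained analysis based on one martingale and one pigeonhole argument. The published bound on the mean estimation time turns out to be false as stated. When discarded agents stay discarded, we prove it with the same confidence level and a delay of at most $\max(k-3,0)$ rounds, where $k$ is the size of the agent's class. This delay is optimal for every $k$, and it vanishes outside an explicit range of accuracies. We also treat the case where discarded agents may return, for which the bound holds once its class estimation term is multiplied by an absolute constant.

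## 1 Introduction

A device that collects data slowly can learn faster by using the data of similar devices, provided it can find them. Asadi et al. (2022) formalized this task as *online personalized mean estimation* and proposed the algorithm ColME. Their main result (their Theorem 2) asserts that an agent is accurate after the later of two times: the time needed to identify its class, and the time needed by an oracle that knows the class from the start.

In this work, we look for the simplest proof of this guarantee. **The statement cannot be proved exactly as published, because it is false.** When an agent has just discarded the last agent of another class, the averages it stores for its own class may be old, and refreshing them takes time. We give an example with 200 Gaussian agents whose failure probability is more than sixteen times the announced one. We therefore prove the statement with a correction, and show that the correction is needed.

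Our proof has two ingredients. A single deviation inequality, valid for any fixed group of agents, controls both the confidence intervals and the final estimator. A single observation on round-robin, that nobody is queried twice while somebody is waiting, gives both the class estimation time and the number of pooled samples. They replace the six lemmas of the original analysis and its auxiliary event on sample counts. The only external tool is Ville's maximal inequality.

Section 2 reviews earlier work, and Section 3 recalls the algorithm and the published claim. Section 4 introduces the two ingredients, from which Section 5 derives the main results. Section 6 gives the counterexamples. Section 7 deals with agents that return after being discarded, and Section 8 concludes.

## 2 Related Work

The closest work is that of Asadi et al. (2022), whose proof is the only one we know for this bound. We keep two of its ideas: intervals of radius less than a quarter of a gap separate two agents, and the pooled sample size is an arithmetic sum. Three of its steps need repair:

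- It infers the accuracy of the pooled average from the individual confidence intervals, which by themselves give no gain from pooling.
- It counts samples as if all recent queries had gone to the true class.
- It treats an elimination as final, although the pseudocode recomputes the estimated class from scratch.

Later work has mostly developed other algorithms. Galante et al. (2025) quote the guarantees of ColME and design scalable variants on graphs. Stanković (2026) handles unknown variances. Both describe ColME with permanent elimination. Yakimenka et al. (2024) study a private variant in mean squared error. We are not aware of an earlier counterexample or correction.

Our probabilistic tool is classical. It is the method of mixtures (Robbins & Siegmund, 1970), used for adaptively collected data by Abbasi-Yadkori et al. (2011) and called the Laplace method by Maillard (2019). Kaufmann et al. (2018) also bound the deviations of samples pooled over a subset of bandit arms. Discarding alternatives along a round-robin follows successive elimination (Even-Dar et al., 2006).

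## 3 Problem Setting

There are $A\ge2$ agents. In each round $t\ge1$, agent $l$ draws a sample from a distribution $\nu_l$ with mean $\mu_l$. All samples are independent, and for some $\sigma>0$,
$$\mathbb E_{x\sim\nu_l}\,e^{\lambda(x-\mu_l)}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$

We fix an agent $a$. Its *class* is $\mathcal C=\{l:\mu_l=\mu_a\}$, and $k=|\mathcal C|$. We call the members of $\mathcal C\setminus\{a\}$ *classmates* and the agents outside $\mathcal C$ *outsiders*.

Given $\delta\in(0,1)$, let $\gamma=\delta/(8A)$ and
$$\beta(n)=\frac{\sigma}{n}\sqrt{2(n+1)\ln\frac{\sqrt{n+1}}{\gamma}},\qquad \beta(0)=+\infty .$$
The function $\beta$ decreases strictly to $0$, since $1+1/n$, $\ln(n+1)/n$ and $1/n$ all decrease. We write $n(x)$ for the least $n\ge1$ with $\beta(n)<x$.

### 3.1 Algorithm

At the end of round $t$, agent $a$ stores the average $\bar x_l^t$ of the first $n_l^t$ samples of each agent $l$. Here $n_a^t=t$, and for $l\ne a$ the count $n_l^t$ is the last round in which $l$ was queried, or $0$ if there is none. The *stored interval* of $l$ is
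$$I_l^t=[\bar x_l^t-\beta(n_l^t),\ \bar x_l^t+\beta(n_l^t)],$$
which is $\mathbb R$ if $n_l^t=0$. Agent $l$ *passes the test* if its stored interval meets that of $a$. In the terms of Asadi et al., its optimistic distance is at most zero.

ColME maintains a set of *candidates*, initially all the agents. With restricted round-robin queries and simple weighting, round $t$ has three steps.

1. **Perceive.** Agent $a$ updates its own average.
2. **Query.** It runs the test. It then advances a pointer along a fixed cyclic order of the other agents to the next candidate, if there is one, and fetches that agent's current average.
3. **Estimate.** It runs the test again. With $\mathcal C^t$ the resulting set of candidates, it outputs
$$\mu_a^t=\frac{\sum_{l\in\mathcal C^t}n_l^t\,\bar x_l^t}{\sum_{l\in\mathcal C^t}n_l^t}.$$

There are two readings of the test. With *permanent elimination*, an agent that fails once is never a candidate again. This is the reading implicit in the original proof and explicit in Galante et al. (2025). With *re-admission*, the candidates are all the agents that pass the current test, as in the original pseudocode. We cover both.

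### 3.2 The Published Bound

For an outsider $l$, let $\Delta_l=|\mu_l-\mu_a|$ and $n_l^\star=n(\Delta_l/4)$. Let $n^\star$ be the largest $n_l^\star$, or $1$ if there is no outsider. Call $l$ *early* if $n_l^\star+A-1<n^\star$, and let $b$ be the number of outsiders that are not early.

**Definition 1 (Characteristic times).** For an accuracy $\epsilon>0$, let
$$\zeta=n^\star+k+b-1,\qquad T=\frac{n(\epsilon)}{k}+\frac{k-1}{2},\qquad \tau=\max(\zeta,T).$$

Since $k+b$ equals $A$ minus the number of early outsiders, $\zeta$ and $\tau$ are exactly the times $\zeta_a$ and $\tau_a$ of Asadi et al., and $T$ is their oracle time. Their Theorem 2 claims that
$$\mathbb P\big(\forall t>\tau:\ |\mu_a^t-\mu_a|\le\epsilon\big)>1-\frac\delta4. \tag{1}$$

## 4 Proposed Approach

We now state the two ingredients. Both hold under either reading of the test. Proofs of all statements are collected in the appendices, where Appendices A–D form the entire proof of the main results.

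### 4.1 Pooled Averages

For a set $B$ of agents, let $N_B^t=\sum_{l\in B}n_l^t$ and $\bar x_B^t=\sum_{l\in B}n_l^t\bar x_l^t/N_B^t$.

**Lemma 1 (Pooled deviation).** *Let $B$ be a fixed set of agents with a common mean $\mu$. With probability at least $1-\gamma$, we have $|\bar x_B^t-\mu|\le\beta(N_B^t)$ for all $t$ such that $N_B^t\ge1$.*

The counts $n_l^t$ depend on the data, and the lemma allows for this. We will apply it to the $A$ singletons and to $\mathcal C$.

### 4.2 Waiting Times

**Lemma 2 (One lap).** *Let $m\ge2$. Suppose that during $m-1$ consecutive rounds, all candidates belong to one set of at most $m$ agents. Then every agent $l\ne a$ that is a candidate in each of these Query steps is queried in one of them.*

We will use it as the candidates thin out, first with $m=A$, then with $m=k+b$, and finally with $m=k$.

## 5 Theoretical Analysis

In this section, elimination is permanent. We first recover the class estimation bound of Asadi et al. unchanged.

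**Theorem 1 (Class estimation time).** *With permanent elimination,*
$$\mathbb P\big(\exists t>\zeta:\ \mathcal C^t\ne\mathcal C\big)\le\frac\delta8 .$$

Once the class is known, the output is the pooled average $\bar x_{\mathcal C}^t$. It remains to count its samples, which gives our main result.

**Theorem 2 (Mean estimation time).** *With permanent elimination,*
$$\mathbb P\big(\forall t>\tau':\ |\mu_a^t-\mu_a|\le\epsilon\big)>1-\frac\delta4,\qquad\text{where }\ \tau'=\max\big(\tau,\ \min(\zeta+k-3,\ T+b)\big).$$

Let us compare this with (1). We have $\tau'=\tau$, so that the published statement holds word for word, unless
$$k\ge4\qquad\text{and}\qquad \zeta-b<T<\zeta+k-3. \tag{2}$$
The correction thus matters only when the two terms of $\tau$ are less than $A$ rounds apart. Even then, $\tau'\le\tau+k-3<2\tau$, because $k\le\zeta$. The orders of magnitude announced by Asadi et al. are therefore correct, and for small $\epsilon$ the bound is exactly the oracle time $T$.

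## 6 Counterexamples

We now show that the exception (2) is real. In our examples, agent $a$ visits its classmates first and then spends a long time discarding outsiders. At time $\zeta$ it knows its class, but most of its stored averages date from the first few rounds.

**Proposition 1 (The published bound fails).** *Under either reading of the test, there are instances with two classes of unit-variance Gaussian distributions, and $\sigma=1$, as follows.*

*(a) $A=200$, $k=20$, $\delta=0.001$, $\epsilon=0.1$ and $\tau=200$, but*
$$\mathbb P\big(|\mu_a^{201}-\mu_a|>\epsilon\big)>0.004=16\cdot\frac\delta4 .$$

*(b) For any prescribed $k\ge4$ and suitable $A,\delta,\epsilon$, we have $\tau<\tau'=\zeta+k-3$ and*
$$\mathbb P\big(|\mu_a^{\tau'}-\mu_a|>\epsilon\big)>\frac\delta4 .$$

By (b), the term $k-3$ in Theorem 2 cannot be lowered for any $k\ge4$. In particular, with permanent elimination, (1) holds for all instances with class size $k$ if and only if $k\le3$.

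## 7 Extension to Re-admitted Agents

Re-admission creates a second obstacle. An outsider may narrowly fail the test when the pointer reaches it, and so miss its query. It can then return, with its old average, when the interval of $a$ moves slightly.

**Proposition 2 (Effect of re-admission).** *With re-admission, there is an instance and a round $t>\tau'$ such that, with probability greater than $\delta$, both $\mathcal C^t\neq\mathcal C$ and $|\mu_a^t-\mu_a|>\epsilon$.*

Permanent elimination therefore cannot be dropped from Theorems 1 and 2. However, the loss is at most a constant factor in $\zeta$, and the oracle term is unaffected. We have not optimized the constant.

**Theorem 3 (Mean estimation time with re-admission).** *With re-admission and $K=2^{22}$,*
$$\mathbb P\big(\forall t>\max(K\zeta,T):\ \mathcal C^t=\mathcal C\ \text{ and }\ |\mu_a^t-\mu_a|\le\epsilon\big)>1-\frac\delta4 .$$

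## 8 Conclusion

We have derived the guarantees of ColME from one deviation inequality and one pigeonhole argument. The same argument reveals the lap of queries that is missing from the published bound and gives its exact worst-case length. Two questions remain.

**The cost of re-admission.** The best constant in Theorem 3 is presumably far smaller than ours, and it would be useful to determine it.

**Imperfect classes.** Asadi et al. also consider classes of agents with nearby means, using a different weighting. We have not examined whether those bounds need a similar correction.

## Appendix A Proof of Lemma 1

We use the inequality of Ville (1939): a nonnegative supermartingale started at $1$ ever reaches a level $c>0$ with probability at most $1/c$.

By scaling, take $\sigma=1$. Imagine that each Perceive or Query step reveals the new individual samples behind the updated average. After any step, let $N$ be the number of samples revealed so far from agents of $B$, and let $S$ be the sum of their deviations from $\mu$.

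Which samples a step reveals is determined by the samples revealed before. Given the past, the new samples are thus independent and have their original laws. Hence, for each $\lambda$, the process $e^{\lambda S-\lambda^2N/2}$ is a supermartingale started at $1$. By Tonelli's theorem, so is its average over $\lambda\sim\mathcal N(0,1)$, which is
$$M=\frac1{\sqrt{N+1}}\exp\Big(\frac{S^2}{2(N+1)}\Big).$$
With probability at least $1-\gamma$, we have $M<1/\gamma$ after every step. For $N\ge1$, this inequality reads $|S|/N<\beta(N)$. ∎

## Appendix B Proof of Lemma 2

Suppose that $l$ is not queried. The pointer never skips a candidate, so it does not pass $l$ and cannot complete a turn. The $m-1$ queries thus go to distinct agents of the set, other than $a$ and $l$. The set contains both $a$ and $l$, so there are at most $m-2$ such agents, a contradiction. ∎

## Appendix C Proof of Theorem 1

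Let $E$ be the event that $\mu_l\in I_l^t$ for all $l$ and $t$. Lemma 1 for the singletons gives $\mathbb P(E^c)\le A\gamma=\delta/8$. On $E$, two facts hold under either reading of the test.

**(i)** *Members of $\mathcal C$ pass every test.* Indeed, both intervals contain $\mu_a$.

**(ii)** *An outsider $l$ queried in a round $s\ge n_l^\star$ fails every subsequent test.* Indeed, both intervals then have length at most $2\beta(s)<\Delta_l/2$, and they contain points at distance $\Delta_l$.

Now assume $E$ and permanent elimination. By Lemma 2 and (ii), if at most $m$ candidates remain at the start of a round $s\ge n_l^\star$, then the outsider $l$ is gone by the start of round $s+m-1$.

Taking $(s,m)=(n_l^\star,A)$ shows that all early outsiders are gone by the start of round $n^\star$. We may therefore take $(s,m)=(n^\star,k+b)$, which shows that all outsiders are gone by the start of round $\zeta$. By (i), the set of candidates equals $\mathcal C$ from then on. ∎

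## Appendix D Proof of Theorem 2

Assume $E$ and the event of Lemma 1 for $B=\mathcal C$. The probability that one of them fails is at most $(A+1)\gamma<\delta/4$. Let $t>\tau'$. By Appendix C we have $\mathcal C^t=\mathcal C$, so $|\mu_a^t-\mu_a|\le\beta(N_{\mathcal C}^t)$. It suffices to show that $N_{\mathcal C}^t\ge n(\epsilon)$. If $k=1$, then $N_{\mathcal C}^t=t>T=n(\epsilon)$.

Let $k\ge2$, and suppose that the candidates lie in a set of $m$ agents from the start of round $t-m+2$. By (i) and Lemma 2, the counts $n_l^t$ of the $k-1$ classmates are at least $t-m+2$. They are distinct, since each round has one query. Adding $n_a^t=t\geq t-m+1$ gives
$$N_{\mathcal C}^t\ \ge\ \sum_{j=1}^k(t-m+j)\ =\ n(\epsilon)+k\big(t-T-(m-k)\big). \tag{3}$$

Since $t>\tau'$, one of two cases holds.

- If $t>\zeta+k-3$, then $t-k+2\ge\zeta$, and Appendix C allows $m=k$. As $t>T$, (3) gives $N_{\mathcal C}^t\ge n(\epsilon)$.
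- If $t>T+b$, take $m=k+b$. Appendix C allows this because $t>\zeta$ implies $t-m+2\ge n^\star$. Again (3) gives $N_{\mathcal C}^t\ge n(\epsilon)$. ∎

## Appendix E Proof of Proposition 1

Let $4\le k<A$. Give the law $\mathcal N(0,1)$ to $a$ and to the first $k-1$ agents in its query order, and the law $\mathcal N(5\beta(1),1)$ to the others. Every outsider has $n_l^\star=1$, so $b=A-k$ and $\zeta=A$.

An agent that has never been queried is a candidate. Rounds $1,\dots,A-1$ therefore visit the other agents in order. On $E$, facts (i) and (ii) show that from round $A$ on, the set of candidates is $\mathcal C$ and the pointer cycles through the classmates, starting with the first.

Thus, for a fixed $t\ge A$, the output $\mu_a^t$ coincides on $E$ with the average of a deterministic set of samples of law $\mathcal N(0,1)$. Let $V$ be their number. Unconditionally, this average has law $\mathcal N(0,1/V)$. With $G\sim\mathcal N(0,1)$, we obtain
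$$\mathbb P\big(|\mu_a^t-\mu_a|>\epsilon\big)\ \ge\ \mathbb P\big(|G|>\epsilon\sqrt V\big)-\frac\delta8. \tag{4}$$

**(a)** Here $1/\gamma=1.6\cdot10^6$ and $\beta(3810)^2<0.0097<\epsilon^2$. Hence $T\le3810/20+19/2=200$, and $\tau=\zeta=200$. At $t=201$, only two classmates have been queried a second time, so
$$V=201+(200+201)+(3+4+\dots+19)=789 .$$
Then $\epsilon\sqrt V<2.81$, and $\mathbb P(|G|>2.81)>0.0049$. The right side of (4) exceeds $0.004$.

**(b)** Set
$$t=A+k-3,\qquad n=kt-\frac{k(k-1)}2-2,\qquad \epsilon=\beta(n).$$
Then $n(\epsilon)=n+1$ and $T=t-1/k$, so that $\tau<t=\tau'$. Rounds $A,\dots,t$ contain only $k-2$ queries. The last classmate therefore still has count $k-1$, and $V\le(k-1)(t+1)$. We have
$$\frac{\epsilon^2V}{2}=\theta\,\ln\frac{8A\sqrt{n+1}}{\delta},\qquad\text{where }\ \theta=\frac{V(n+1)}{n^2}.$$
The number $\theta$ does not depend on $\delta$, and $\limsup_{A\to\infty}\theta\le(k-1)/k$. Fix $A$ such that $\theta<1$, and let $\delta\to0$. Since $\ln\mathbb P(|G|>x)\sim-x^2/2$ as $x\to\infty$, the right side of (4) is $\delta^{\theta+o(1)}-\delta/8$. This exceeds $\delta/4$ for small $\delta$. ∎

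## Appendix F Proof of Proposition 2

Let $q$ be a large integer, and set $A=q^4$, $g=q^3$, $\sigma=1$, $\delta=1/A$ and $\epsilon=\beta(\lfloor A^2/4\rfloor)$. Agent $a$ has law $\mathcal N(0,1)$, and $S_s$ denotes the sum of its first $s$ samples. For $j\le g$, the $j$-th agent in the query order has the point mass at $\beta(j)+\beta(A)$. The remaining agents have the point mass at $0$, so $k=A-g$.

Uniformly for $1\le n\le A^2$, we have $\beta(n)=\Theta(\sqrt{\ln A/n})$. All gaps $\Delta_l$ exceed $\beta(g)$, so $n^\star=O(g)$. Let $h=n^\star+g=\Theta(A^{3/4})$ and $t=A+h$. Then $t>\zeta$ and $T+b\le(3/4+o(1))A$, so $t>\tau'$.

Consider the event
$$F=\big\{-\sqrt h<S_A<0,\quad S_t-S_A>2\sqrt h\big\}.$$
By independence, $\mathbb P(F)=\Theta(\sqrt{h/A})=\Theta(A^{-1/8})$. Hence $\mathbb P(E\cap F)>\delta$ for large $q$. Assume $E\cap F$.

Outsider $j$ is queried in round $j$, and its stored interval then has left endpoint $\beta(A)$. In round $A$, the right endpoint of the interval of $a$ is $S_A/A+\beta(A)<\beta(A)$, so the pointer skips all outsiders. It spends rounds $A,\dots,A+k-2$ on classmates. As $h\le k-2$, no outsider has been queried again by the end of round $t$.

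The right endpoint of $I_a^t$ is
$$\frac{S_t+t\beta(t)}{t}>\frac{\sqrt h+A\beta(A)}{A+h}\ge\beta(A),$$
because $n\beta(n)$ increases and $\sqrt h\,\beta(A)\to0$. Since $I_a^t$ also contains $0$, it contains $\beta(A)$. Every agent therefore belongs to $\mathcal C^t$. The total count is at most $At$ and $S_t>0$, so
$$\mu_a^t\ \ge\ \frac1{At}\sum_{j=1}^g j\beta(j)=\Omega\Big(\frac{g^{3/2}\sqrt{\ln A}}{A^2}\Big)=\Omega(A^{1/8}\epsilon).$$
This exceeds $\epsilon$ for large $q$, whereas $\mu_a=0$. ∎

## Appendix G Proof of Theorem 3

We find a full lap during which the interval of $a$ contains a fixed neighborhood $J$ of $\mu_a$. An outsider skipped during that lap cannot return once the interval of $a$ has shrunk inside $J$.

Take $\sigma=1$ and $\mu_a=0$, and let $S_s$ be the sum of the first $s$ samples of $a$. Set
$$u=n^\star+A\ge3,\quad t_0=0,\quad t_1=32u,\quad t_2=1024u,\quad z=1024\,t_2,\quad \kappa=\ln(8/\gamma).$$
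For $j=1,2$, let $F_j$ be the event that $|S_s-S_{t_{j-1}}|>\sqrt{t_j\kappa}$ for some $s\in(t_{j-1},t_j]$. Apply Ville's inequality to
$$\exp\big(\lambda(S_s-S_{t_{j-1}})-\lambda^2(s-t_{j-1})/2\big),\qquad \lambda=\pm\sqrt{\kappa/t_j}.$$
This gives $\mathbb P(F_j)\le2e^{-\kappa/2}$. The two events are independent, so $\mathbb P(F_1\cap F_2)\le\gamma/2$.

Assume $E$, the event of Lemma 1 for $\mathcal C$, and the complement of $F_1\cap F_2$. The total failure probability is at most $(A+3/2)\gamma<\delta/4$.

**A good lap.** Choose $j$ such that $F_j$ does not occur, and let $W$ be the set of rounds in $(t_j-u,t_j]$. For $s\in W$ we have $s\ge31t_j/32\ge93$. Hence $s\beta(s)\ge\sqrt{2s\kappa}$, and
$$|S_s-S_{t_{j-1}}|\le\sqrt{t_j\kappa}\le\frac{4}{\sqrt{31}}\,s\beta(s).$$
If $j=1$, then $S_{t_{j-1}}=0$. If $j=2$, then $E$ gives
$$|S_{t_1}|\le t_1\beta(t_1)\le\sqrt{\frac{t_1+1}{s+1}}\;s\beta(s)\le\frac1{\sqrt{31}}\,s\beta(s).$$
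In both cases $|S_s|/s\le5\beta(s)/\sqrt{31}<0.9\,\beta(s)$. Therefore
$$I_a^s\supseteq J:=[-\beta(t_2)/10,\ \beta(t_2)/10]\qquad\text{for all }s\in W.$$

**Late rounds.** Let $L=\ln(\sqrt{t_2+1}/\gamma)$, which is at least $\ln32$. Then
$$\frac{\beta(z)^2}{\beta(t_2)^2}\le\frac1{1024}\cdot\frac{L+\ln32}{L}<\frac1{400}.$$
For $t\ge z$, the interval $I_a^t$ contains $0$ and has length at most $2\beta(z)<\beta(t_2)/10$. Hence $I_a^t\subseteq J$.

**Outsiders.** If an outsider is queried in some round of $[n^\star,z)$, it never returns, by (ii). Otherwise, its stored interval is constant over these rounds, which include $W$. By Lemma 2 with $m=A$, it fails a test during $W$, so this interval is disjoint from $J$. By induction on $t\ge z$, it fails both tests of round $t$ and is not queried.

By (i), the set of candidates thus equals $\mathcal C$ at every test from round $z$ on. For $t\ge z+k$ and $t>T$, inequality (3) with $m=k$ (trivial if $k=1$) gives $N_{\mathcal C}^t\ge n(\epsilon)$, and so $|\mu_a^t-\mu_a|\le\epsilon$.

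Finally, $u\le2\zeta$. Indeed, $u=\zeta+1$ if no outsider is early, and otherwise $A\le n^\star\le\zeta$. Since also $k\le\zeta$, we get $z+k\le2^{21}\zeta+\zeta\le K\zeta$. ∎
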